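# Duality and Exact Penalization for General Augmented Lagrangians without a Valley at Zero

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the dual of an extended real-valued minimization problem induced by a general coupling function. For couplings that are quasiconvex in finitely many dual variables, we obtain a formula for the dual value and a criterion for exact penalization, with no valley-at-zero assumption. Call a problem admissible if it is dual feasible and its perturbation function is lower semicontinuous at the origin. A coupling of this kind, upper semicontinuous at the origin, closes the gap of every admissible problem if and only if it can be lowered by an arbitrary constant outside each neighborhood of the origin. This fails for infinite dimensional multipliers, and we find the correct condition there for convex couplings. Under convexity and continuity assumptions, we also characterize the couplings that are exact for every admissible problem. On a metric space with nonisolated origin, such a coupling exists if and only if the Banach space of multipliers is not a Grothendieck space.

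**Keywords** Nonconvex optimization · General augmented Lagrangian · Duality gap · Exact penalty · Radon's theorem · Grothendieck space

## 1 Introduction

Augmented Lagrangians remove the duality gap of a nonconvex problem by supporting its perturbation function with nonlinear functions. Rockafellar and Wets [1, Theorems 11.59 and 11.61] proved strong duality and a criterion for exact penalty representation with convex augmenting functions. The assumptions on the augmenting function were then weakened by Huang and Yang [2], Rubinov et al. [3], Zhou and Yang [4], and Burachik and Rubinov [5]. Burachik, Iusem and Melo [6] obtained both results for a general coupling function on a Hausdorff space. They require the coupling to decrease in the penalty parameter, with increments that have a valley at zero and diverge. Wang et al. [7] allow barrier terms and a substitution of the dual variable, under a generalized peak-at-zero property of the increments. Monotonicity and divergence in the penalty parameter also appear among the axioms of Dolgopolik [8, (A7) and (A12)].

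A parallel line of work uses the needle, sharpness and peaking conditions of Balder [9], Dolecki and Kurcyusz [10], Pallaschke and Rolewicz [11, Sect. 2.1], and Rubinov [12, Chap. 6]. These dispense with monotonicity. They ask instead for an elementary function that is very low outside a neighborhood of the origin and is also at most slightly positive throughout that neighborhood. Bednarczuk and Syga [13] characterize a zero gap by an intersection property of minorants of the Lagrangian, and use peaking to relate it to lower semicontinuity.

We show that neither monotonicity nor an estimate throughout the neighborhood has to be assumed when the coupling is quasiconvex in finitely many dual variables. The setting of [6], with the multiplier fixed, is a case with one variable. We prove that the dual value is determined by the behavior of the perturbation function arbitrarily near the origin and outside neighborhoods of the origin (Theorem 3.1). This formula also holds for couplings that leave a gap. It implies that the divergence condition of [6], with all dual variables free to move, is by itself necessary and sufficient for an upper semicontinuous coupling of this kind to close the gap of every admissible problem (Theorem 3.2). For convex couplings in arbitrary dimension, a uniform upper bound of any size must be added (Theorem 3.3).

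The same argument gives a criterion for exact penalization without a valley (Theorem 3.4). Like the criterion in [6], it contains a local support condition on the problem. For the sharp Lagrangian this is calmness; see Peng et al. [14] for a recent account. Under convexity and continuity assumptions, we determine the couplings for which this condition can be dropped (Theorem 3.5), and the Banach spaces of multipliers that carry such couplings (Theorem 3.6).

Several tools are borrowed. Choosing functions along nested neighborhoods and averaging them is the method of Bishop [15] and Bishop and de Leeuw [16] for peak points, and Theorem 3.3 is an adaptation of it. Our main step is to replace the average by a Radon point, which needs no bound on the functions. Helly-type arguments have a related role in semi-infinite programming; see Levin [17] and Borwein [18]. Theorem 3.5 uses the open mapping argument of Robinson [19] and Ursescu [20].

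Section 2 describes the duality scheme and our assumptions. Section 3 contains the results on strong duality and exact penalization. Section 4 treats sub-optimal paths. Section 5 gives examples, which show that the extension of [6] is strict and that quasiconvexity and finite dimension cannot simply be omitted.

## 2 The Problem and the Basic Assumptions

Let $X$ and $Z$ be topological spaces, not necessarily Hausdorff. Fix a point $0\in Z$, let $\mathcal N$ be the family of its neighborhoods (not necessarily open), and write $V^c:=Z\setminus V$. The primal problem is

$$\text{minimize } \varphi(x)\quad\text{subject to}\quad x\in X, \tag{1}$$

where $\varphi:X\to\mathbb R\cup\{+\infty\}$ is proper. Let $f:X\times Z\to\bar{\mathbb R}$ satisfy $f(\cdot,0)=\varphi$, and let $\beta(z):=\inf_x f(x,z)$ be the perturbation function. Every $\beta:Z\to\bar{\mathbb R}$ that is finite at $0$ arises in this way, with $X$ a singleton.

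Let $W$ be a nonempty set of dual variables. A *coupling* is a function $\rho:Z\times W\to\mathbb R\cup\{-\infty\}$. We write $\rho_w:=\rho(\cdot,w)$ and assume throughout:

**(C₀)** For each $w\in W$, $\rho_w(0)=0$ and $\rho_w$ is bounded above on some neighborhood of $0$.

We set $a-(-\infty):=+\infty$ for all $a\in\bar{\mathbb R}$. Thus, for real $c$, the inequalities $a-\rho_w(z)\ge c$ and $a\ge\rho_w(z)+c$ are equivalent. The augmented Lagrangian and the dual function are

$$\ell(x,w):=\inf_{z\in Z}\{f(x,z)-\rho_w(z)\},\qquad q(w):=\inf_{x\in X}\ell(x,w)=\inf_{z\in Z}\{\beta(z)-\rho_w(z)\}.$$

The primal and dual values are $M_p:=\beta(0)$ and $M_d:=\sup_{w\in W}q(w)$. By (C₀), $M_d\le M_p$. For $A\subset Z$ we also put

$$q_A(w):=\inf_{z\in A}\{\beta(z)-\rho_w(z)\},\qquad q_{\rm loc}(w):=\sup_{U\in\mathcal N}q_U(w),$$

with $\inf\emptyset=+\infty$.

**Definition 2.1** A problem is *admissible* if $\beta$ is lower semicontinuous (lsc) at $0$ and $q(\bar w)>-\infty$ for some $\bar w\in W$. The coupling is *gap-free* if $M_d=M_p$ for every admissible problem. A point $w\in W$ is *exact* if $q(w)=\beta(0)$.

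Admissibility is the hypothesis placed on the problem in [6, Theorems 3.1 and 3.2]. It implies that $\beta(0)$ is finite. In the language of abstract convexity, $q(w)\ge\beta(0)-\varepsilon$ says that $w$ is an $\varepsilon$-subgradient of $\beta$ at $0$.

In [6], $Z$ is Hausdorff, $W=Y\times\mathbb R_+$ for a set $Y$, and $\rho$ is real-valued and satisfies the following conditions.

**(C₁)** Each $\rho_w$ is upper semicontinuous (usc) at $0$ and vanishes there.

**(C₂)** For all $V\in\mathcal N$ and $(y,\bar r)\in W$, the quantity $A^V_{y,\bar r}(r):=\inf_{z\in V^c}\{\rho(z,y,\bar r)-\rho(z,y,r)\}$ (i) is positive for $r>\bar r$, and (ii) tends to $+\infty$ as $r\to\infty$.

We work with the next two conditions instead.

**(H)** There is an integer $N\ge2$ such that, for all $w_1,\dots,w_N\in W$, some $w\in W$ has the following property: for each $z\in Z$, the inequality $\rho_w(z)\le\rho_{w_i}(z)$ holds for at least two indices $i$.

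**(D)** For all $\bar w\in W$, $V\in\mathcal N$ and $M,\varepsilon>0$, there is $w\in W$ such that

$$\rho_w\le\rho_{\bar w}-M\ \text{ on }V^c,\qquad \rho_w\le\varepsilon\ \text{ on some neighborhood of }0. \tag{2}$$

**Remark 2.1** The neighborhood in (2) may depend on $w$ and be much smaller than $V$. Under (C₁) the second inequality is automatic. If $\rho$ is also real-valued, (D) becomes

$$\sup_{w\in W}\ \inf_{z\in V^c}\{\rho(z,\bar w)-\rho(z,w)\}=+\infty\quad\text{for all }\bar w\in W,\ V\in\mathcal N.$$

This is (C₂)(ii) with the limit in $r$ replaced by a supremum over all dual variables.

Condition (H) requires no structure on $W$. The next proposition gives its main source.

**Proposition 2.1** *Let $W\subset\mathbb R^n$ be convex, and let $\rho(z,\cdot)$ be quasiconvex for each $z\in Z$. Then (H) holds with $N=n+2$.*

*Proof* By Radon's theorem, $\{1,\dots,n+2\}$ splits into two disjoint nonempty sets $I,J$ such that $\operatorname{conv}\{w_i:i\in I\}$ and $\operatorname{conv}\{w_j:j\in J\}$ have a common point $w$. For each $z$, quasiconvexity gives $\rho_w(z)\le\max_{i\in I}\rho_{w_i}(z)$ and $\rho_w(z)\le\max_{j\in J}\rho_{w_j}(z)$. □

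We will also use the elementary fact that a peaking property, of the type studied in [9–13], is necessary for a coupling to be gap-free.

**Proposition 2.2** *Let $\rho$ be gap-free, let $\rho_{\bar w}$ be bounded above on $V\in\mathcal N$, and let $M,\varepsilon>0$. Then there is $w\in W$ with $\rho_w\le\rho_{\bar w}-M$ on $V^c$ and $\rho_w\le\varepsilon$ on $V$.*

*Proof* Put $\beta:=0$ on $V$ and $\beta:=\rho_{\bar w}-M-\varepsilon$ on $V^c$. Then $\beta$ is lsc at $0$ and $q(\bar w)>-\infty$. Hence some $w$ satisfies $q(w)\ge-\varepsilon$, that is, $\rho_w\le\beta+\varepsilon$. □

## 3 Strong Duality and Exact Penalty Representation

The following lemma combines dual points, each satisfactory on part of $Z$, into one that is satisfactory everywhere.

**Lemma 3.1** *Let $\mathcal P\subset W\times\mathcal N$. Suppose that for every $V\in\mathcal N$ there is $(w,A)\in\mathcal P$ with $V^c\subset A$.*

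(a) *There is a sequence $(w_i,A_i)$ in $\mathcal P$ such that each $z\in Z$ lies outside at most one $A_i$.*

(b) *If (H) holds, there is moreover $w\in W$ such that, for every $\beta$ and every $E\subset Z$,*

$$q_E(w)\ge\min_{1\le i\le N}q_{E\cap A_i}(w_i). \tag{3}$$

*Proof* Take any $(w_1,A_1)\in\mathcal P$. Given the first $j-1$ pairs, apply the hypothesis to $V=A_1\cap\dots\cap A_{j-1}$ to obtain $(w_j,A_j)$. Then $A_i^c\subset A_j$ for $i<j$. So the sets $A_i^c$ are pairwise disjoint, which proves (a).

Let $w$ be given by (H) for $w_1,\dots,w_N$, and fix $z\in E$. At least two indices satisfy $\rho_w(z)\le\rho_{w_i}(z)$, and by (a) one of them also satisfies $z\in A_i$. For this index,

$$\beta(z)-\rho_w(z)\ge\beta(z)-\rho_{w_i}(z)\ge q_{E\cap A_i}(w_i).$$

This proves (3). □

Our first theorem assumes neither a divergence condition on the coupling nor admissibility of the problem.

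**Theorem 3.1** *Assume (H). Then, for every problem (1) and every parameterization $f$,*

$$M_d=\inf_{V\in\mathcal N}\ \sup_{w\in W}\ \min\{q_{\rm loc}(w),\,q_{V^c}(w)\}. \tag{4}$$

*If in addition each $\rho_w$ is continuous at $0$, then*

$$M_d=\min\Big\{\sup_{U\in\mathcal N}\inf_{z\in U}\beta(z),\ \ \inf_{V\in\mathcal N}\sup_{w\in W}q_{V^c}(w)\Big\}. \tag{5}$$

*In that case $M_d=M_p$ if and only if $\beta$ is lsc at $0$ and $\sup_wq_{V^c}(w)\ge\beta(0)$ for every $V\in\mathcal N$.*

*Proof* Since $q\le q_A$ for every $A\subset Z$, the inequality $\le$ holds in (4). Let $c$ be a real number smaller than the right-hand side, and put

$$\mathcal P:=\{(w,A)\in W\times\mathcal N: q_A(w)\ge c\}.$$

For each $V\in\mathcal N$ there are $w\in W$ and $U\in\mathcal N$ with $q_U(w)>c$ and $q_{V^c}(w)>c$. Thus $(w,U\cup V^c)\in\mathcal P$, and Lemma 3.1 applies. Taking $E=Z$ in (3) gives a point $w$ with $q(w)\ge c$. This proves (4).

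If $\rho_w$ is continuous at $0$, then $q_{\rm loc}(w)=\sup_U\inf_U\beta$, which does not depend on $w$. This gives (5). The last assertion follows because $\sup_U\inf_U\beta\le\beta(0)$, with equality exactly when $\beta$ is lsc at $0$. □

**Theorem 3.2** *Assume (H); for instance, let $\rho$ be quasiconvex in $w$ on a convex set $W\subset\mathbb R^n$. Then $\rho$ is gap-free if and only if (D) holds.*

*Proof* Necessity follows from Proposition 2.2, after shrinking $V$ so that $\rho_{\bar w}$ is bounded above on it.

Conversely, assume (D) and consider an admissible problem with $q(\bar w)>-\infty$. Put $M:=\beta(0)-q(\bar w)+1$. Given $V$ and $\varepsilon$, take $w$ as in (2). Then

$$q_{V^c}(w)\ge q(\bar w)+M>\beta(0),\qquad q_{\rm loc}(w)\ge\beta(0)-\varepsilon,$$

where the second inequality uses the lower semicontinuity of $\beta$. By (4), $M_d\ge\beta(0)-\varepsilon$ for every $\varepsilon>0$. □

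**Remark 3.1** Theorem 3.2 contains [6, Theorems 3.1 and 3.2]. In that setting, suppose $q(\bar y,\bar r)>-\infty$ and restrict $\rho$ to the ray $\{\bar y\}\times\mathbb R_+$. By (C₂)(i), $\rho(z,\bar y,\cdot)$ is nonincreasing, hence quasiconvex. Conditions (C₁) and (C₂)(ii) give (D). Therefore $q(\bar y,r)$ increases to $\beta(0)$ whenever $\beta$ is lsc at $0$.

**Remark 3.2** By Proposition 2.2, every gap-free coupling has a peaking property. Theorem 3.2 shows that, under (H), the peaking estimate throughout $V$ need not be assumed: it follows from (D), in general at a different dual point. Theorem 3.1 also covers couplings with no peaking property.

When the dimension is unrestricted, some control inside $V$ is needed (Example 5.3). For convex couplings, any bound independent of $V$ is enough.

**Theorem 3.3** *Let $W$ be a convex subset of a real vector space, and let $\rho(z,\cdot)$ be convex for each $z$. Then $\rho$ is gap-free if and only if the following holds.*

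**(B)** *For all $\bar w\in W$ and $M>0$ there are $K>0$ and $V_0\in\mathcal N$ such that, for every $\varepsilon>0$ and every $V\in\mathcal N$ contained in $V_0$, some $w\in W$ satisfies (2) and $\rho_w\le K$ on $V$.*

*Proof* Proposition 2.2 gives necessity, with $K=1$.

For sufficiency, consider an admissible problem with $q(\bar w)>-\infty$, normalized so that $\beta(0)=0$. Apply (B) with $M:=1-q(\bar w)$, and shrink $V_0$ so that $\beta\ge-1$ on it. Fix $\varepsilon>0$. For $V\subset V_0$, the point $w$ given by (B) satisfies $\rho_w\le\beta+K+1$ on $Z$. Moreover, $\{z:\rho_w(z)\le\beta(z)+2\varepsilon\}$ is a neighborhood of $0$ containing $V^c$.

Lemma 3.1(a) yields points $w_i$ with $\rho_{w_i}\le\beta+K+1$ such that, at each $z$, the inequality $\rho_{w_i}(z)\le\beta(z)+2\varepsilon$ fails for at most one $i$. By convexity, the mean $w$ of $w_1,\dots,w_k$ satisfies

$$\rho_w\le\beta+2\varepsilon+(K+1)/k.$$

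Letting $k\to\infty$ and then $\varepsilon\to0$ gives $M_d\ge0$. □

We turn to exact penalization.

**Definition 3.1** Let $\beta(0)$ be finite. A point $w$ *supports* $\beta$ on $A\subset Z$ if $q_A(w)\ge\beta(0)$. It does so *firmly* if, in addition, $q_{A\setminus U}(w)>\beta(0)$ for every $U\in\mathcal N$.

**Theorem 3.4** *Assume (H), and let $\beta(0)$ be finite.*

(a) *An exact point exists if and only if, for every $V\in\mathcal N$, there are $w\in W$ and $U\in\mathcal N$ such that $w$ supports $\beta$ on $U\cup V^c$.*

(b) *Some point firmly supports $\beta$ on $Z$ if and only if the condition in (a) holds with firm support.*

(c) *Let $w$ firmly support $\beta$ on $Z$. If $\rho_w$ is usc at $0$ and $f(x,\cdot)$ is lsc at $0$ for every $x$, then*

$$q(w)=\beta(0)\quad\text{and}\quad\operatorname{argmin}_x\ell(x,w)=\operatorname{argmin}_x\varphi(x). \tag{6}$$

*Proof* In (a) and (b), necessity follows by taking $U=Z$. For sufficiency, let $\mathcal P$ consist of the pairs $(w,A)\in W\times\mathcal N$ such that $w$ supports, respectively firmly supports, $\beta$ on $A$. Take $w$ from Lemma 3.1(b). With $E=Z$, (3) gives $q(w)\ge\beta(0)$. In the firm case, (3) with $E=V^c$ also gives $q_{V^c}(w)>\beta(0)$ for every $V\in\mathcal N$.

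In (c), we have $\inf_x\ell(x,w)=\beta(0)$ and $\ell(\cdot,w)\le\varphi$. So every minimizer of $\varphi$ minimizes $\ell(\cdot,w)$. If $x$ does not minimize $\varphi$, choose $c$ with $\beta(0)<c<\varphi(x)$. By semicontinuity, $f(x,\cdot)-\rho_w\ge c$ on some $V\in\mathcal N$. Hence

$$\ell(x,w)\ge\min\{c,q_{V^c}(w)\}>\beta(0),$$

and $x$ does not minimize $\ell(\cdot,w)$. □

**Remark 3.3** Theorem 3.4 contains the nontrivial implication of [6, Theorem 3.3]. In the setting of Remark 3.1, suppose that $(\bar y,r_0)$ supports $\beta$ on $U\in\mathcal N$. By (C₂)(i), $(\bar y,r)$ does so firmly for $r>r_0$. Given $V$, (C₂)(ii) yields

$$q_{V^c}(\bar y,r)\ge q(\bar y,\bar r)+A^V_{\bar y,\bar r}(r)>\beta(0)$$

for large $r$. By (b), some point of the ray firmly supports $\beta$ on $Z$, and by monotonicity so do all later points. If each $f(x,\cdot)$ is lsc at $0$, then (6) holds at $(\bar y,r)$ for all large $r$. This is the exact penalty representation of [6, Definition 3.1].

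We now ask when admissibility alone guarantees an exact point. This amounts to asking for an $\varepsilon$-subgradient with $\varepsilon=0$, where [6, Theorem 3.1] provides one for each $\varepsilon>0$. We use the following assumption.

**(S)** $W$ is a closed convex subset of a Banach space, $\rho$ is real-valued, each $\rho(z,\cdot)$ is convex and lsc, and each $\rho_w$ is continuous at $0$.

Let $\mathcal B$ be the Banach space of bounded functions $u:Z\to\mathbb R$ that vanish at $0$ and are continuous there, with the supremum norm. Let $\mathcal B_1$ be its closed unit ball. Under (S), $\beta=\rho_{\bar w}-u$ defines an admissible problem for all $\bar w\in W$ and $u\in\mathcal B$.

**Theorem 3.5** *Assume (S). The following assertions are equivalent:*

(i) *every admissible problem has an exact point;*

(ii) *condition (B) holds, and every $\bar w\in W$ has the following property.*

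**(L)** *There are $\delta,K>0$ such that, for each $V\in\mathcal N$, some $w\in W$ satisfies*

$$\|w-\bar w\|\le K,\qquad \rho_w\le\rho_{\bar w}+K\ \text{ on }Z,\qquad \rho_w\le\rho_{\bar w}-\delta\ \text{ on }V^c.$$

*If these assertions hold and $0$ has a countable neighborhood base, then every admissible $\beta$ is firmly supported on $Z$ by some point. If (B) holds and (L) fails at $\bar w$, then $\rho_{\bar w}-u$ has an exact point only for $u$ in a meager subset of $\mathcal B$.*

*Proof* By Theorem 3.3, (i) implies (B), and (B) means that $\rho$ is gap-free. So we assume throughout that $\rho$ is gap-free. Fix $\bar w$ and put

$$\Delta_w:=\rho_{\bar w}-\rho_w,\qquad W_K:=\{w\in W:\|w-\bar w\|\le K\},$$

$$G_K:=\{u\in\mathcal B: u\le\Delta_w\text{ for some }w\in W_K\},\qquad R:=\bigcup_{K>0}G_K.$$

The sets $G_K$ and $R$ are convex, because $\Delta_w(z)$ is concave in $w$.

*Step 1: (i) holds if and only if $R=\mathcal B$ for every $\bar w$.* The function $\rho_{\bar w}-u$ has an exact point if and only if $u\in R$. This gives one implication. For the other, let $\beta$ be admissible with $q(\bar w)>-\infty$. The function

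$$u:=\max\{0,\ \beta(0)+\rho_{\bar w}-\beta\}$$

is bounded by $\beta(0)-q(\bar w)$ and tends to $u(0)=0$ at $0$. So $u\in\mathcal B$, and $u\le\Delta_w$ implies $\beta\ge\beta(0)+\rho_w$.

*Step 2: $R$ is dense.* For $u\in\mathcal B$ and $\eta>0$,

$$w\in W_K\ \text{ and }\ \Delta_w\ge u-\eta\quad\Longrightarrow\quad\operatorname{dist}(u,G_K)\le\eta, \tag{7}$$

since $\min\{u,\Delta_w\}$ then belongs to $G_K$ and lies within $\eta$ of $u$. As $\rho_{\bar w}-u$ has no duality gap, for each $\eta>0$ some $w$ satisfies $\Delta_w\ge u-\eta$. Density follows.

*Step 3: if $2\delta\mathcal B_1\subset\overline{G_K}$, then $\delta\mathcal B_1\subset G_K$.* Let $u_0\in\delta\mathcal B_1$. Choose successively $g_j\in G_K$ such that $u_j:=2u_{j-1}-g_j\in\delta\mathcal B_1$. Then $u_0=\sum_{j\ge1}2^{-j}g_j$. Take $w_j\in W_K$ with $g_j\le\Delta_{w_j}$. The points

$$v_k:=2^{-k}\bar w+\sum_{j\le k}2^{-j}w_j$$

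converge to some $w\in W_K$, and $\Delta_{v_k}\ge\sum_{j\le k}2^{-j}g_j$. Since $\Delta_w(z)$ is usc in $w$, we obtain $\Delta_w\ge u_0$.

*Step 4: (L) implies $R=\mathcal B$.* Let $\|u\|\le\delta$ and $\varepsilon>0$. For each $V$, the point $w\in W_K$ in (L) satisfies $\Delta_w\ge u-K-\delta$ on $Z$. The set $\{\Delta_w\ge u-\varepsilon\}$ is a neighborhood of $0$ containing $V^c$. Apply Lemma 3.1(a) and average the first $k$ points. This gives $w\in W_K$ with

$$\Delta_w\ge u-\varepsilon-(K+\delta)/k.$$

By (7), $\delta\mathcal B_1\subset\overline{G_K}$, so Step 3 gives $(\delta/2)\mathcal B_1\subset R$. For arbitrary $u\in\mathcal B$, Step 2 provides $v\in R$ with $\|2u-v\|\le\delta/2$. Then $u=\frac12v+\frac12(2u-v)\in R$.

*Step 5: if $R$ is not meager, then (L) holds.* For some integer $K$, the set $\overline{G_K}$ has nonempty interior. By Step 2, this interior contains a point $u$ with $-u\in R$. After increasing $K$ we have $-u\in G_K$. By convexity, $\overline{G_K}$ contains $2\delta\mathcal B_1$ for some $\delta>0$. By Step 3, $G_K$ contains the function equal to $\delta$ on $V^c$ and $0$ on $V$, for every $V\in\mathcal N$. This gives (L).

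Steps 1, 4 and 5, together with Baire's theorem, prove the equivalence and the last assertion. Finally, let $(V_j)$ be a neighborhood base at $0$, and put $\gamma(z):=\sum_{j:\,z\notin V_j}2^{-j}$. Then $\gamma\in\mathcal B$, and $\inf_{V^c}\gamma>0$ for all $V\in\mathcal N$. If $\beta$ is admissible, so is $\beta-\gamma$. An exact point for $\beta-\gamma$ firmly supports $\beta$ on $Z$. □

A Banach space $Y$ is a *Grothendieck space* if every weak* null sequence in $Y^*$ is weakly null. Reflexive spaces and $\ell_\infty$ have this property, while separable nonreflexive spaces do not; see González and Kania [21].

**Theorem 3.6** *Let $(Z,d)$ be a metric space in which $0$ is not isolated. Let $Y$ be a real Banach space and $W=Y\times\mathbb R_+$. The following assertions are equivalent:*

(i) *there is a coupling satisfying (S) for which every admissible problem has an exact point;*

(ii) *$Y$ is not a Grothendieck space.*

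*In this case the coupling can be chosen jointly continuous, linear in $(y,r)$, and satisfying (C₁) and (C₂). For this coupling, every admissible problem in which each $f(x,\cdot)$ is lsc at $0$ has an exact penalty representation.*

*Proof* (ii) ⇒ (i). Take a weak* null sequence $(p_k)$ in $Y^*$ that is not weakly null. After scaling and passing to a subsequence, we have $\|p_k\|\le1$ and $\xi(p_k)>\delta$ for all $k$, for some $\delta>0$ and some $\xi$ in the unit ball of $Y^{**}$. By Goldstine's theorem, there are $y_k$ in the unit ball of $Y$ with $\langle p_i,y_k\rangle>\delta$ for $i\le k$.

Define $\psi:\mathbb R_+\to Y^*$ by $\psi(0)=0$, $\psi(1/k)=p_k$ and $\psi=p_1$ on $[1,\infty)$, with affine interpolation on each $[1/(k+1),1/k]$. Then $\|\psi\|\le1$ and $\psi$ is weak* continuous. Hence

$$\rho(z,y,r):=-\langle\psi(d(z,0)),y\rangle-r\,d(z,0)$$

is jointly continuous and satisfies (S), (C₁) and (C₂). It is gap-free by Remark 3.1, so (B) holds.

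Given $\bar w$ and $V$, choose $k$ with $d(\cdot,0)\ge1/k$ on $V^c$. For $z\in V^c$, the functional $\psi(d(z,0))$ is a convex combination of $p_1,\dots,p_k$. Thus $w:=\bar w+(y_k,0)$ satisfies (L) with $K=1$. Theorem 3.5 gives (i), with firm support. Firm support persists when $r$ increases. The proof of Theorem 3.4(c), which does not use (H), then gives the exact penalty representation.

(i) ⇒ (ii). Suppose that $Y$, and hence $Y\times\mathbb R$, is a Grothendieck space, and let $\rho$ satisfy (S). Take distinct points $z_k\ne0$ converging to $0$. Since $\bar w:=(0,1)$ is interior to $W$, each $\rho(z_k,\cdot)$ has a subgradient $p_k\in(Y\times\mathbb R)^*$ at $\bar w$. For every sufficiently small $e\in Y\times\mathbb R$,

$$\pm\langle p_k,e\rangle\le\rho(z_k,\bar w\pm e)-\rho(z_k,\bar w)\to0.$$

So $(p_k)$ is weak* null, and therefore weakly null. By Mazur's lemma, there are pairwise disjoint finite sets $I_j\subset\mathbb N$ and points $\bar p_j\in\operatorname{conv}\{p_k:k\in I_j\}$ with $\|\bar p_j\|\le j^{-2}$.

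Put $u(z_k):=1/j$ for $k\in I_j$, and $u:=0$ elsewhere. Then $u\in\mathcal B$. If $w$ were exact for $\rho_{\bar w}-u$, we would have

$$\langle p_k,\bar w-w\rangle\ge\rho(z_k,\bar w)-\rho(z_k,w)\ge1/j\qquad(k\in I_j).$$

Taking convex combinations gives $\|\bar w-w\|\ge j$ for every $j$, which is impossible. Thus (i) fails. □

## 4 Sub-optimal Paths

Without a valley, increasing the penalty parameter at a fixed multiplier may fail to close the gap (Example 5.1). We show that a gap-free coupling still has a net of dual points that serves the same purpose. The net depends only on the coupling and a starting point $\bar w$.

**Definition 4.1** A net $(w_i)$ in $W$ is *steep relative to* $\bar w$ if there is $V_0\in\mathcal N$ such that, for all $V\in\mathcal N$ and $M,\varepsilon>0$, eventually

$$\rho_{w_i}\le\rho_{\bar w}-M\ \text{ on }V^c,\qquad\rho_{w_i}\le\varepsilon\ \text{ on }V_0.$$

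A *sub-optimal path* along $(w_i)$ is a net $(x_i,z_i)$ that eventually satisfies

$$f(x_i,z_i)-\rho(z_i,w_i)\le q(w_i)+\varepsilon_i,\qquad\text{where }0\le\varepsilon_i\to0. \tag{8}$$

**Theorem 4.1** *If $\rho$ is gap-free, there is a steep net relative to each $\bar w\in W$. For any steep net relative to $\bar w$, and any admissible problem with $q(\bar w)>-\infty$, the following hold.*

(a) *$q(w_i)\to\beta(0)$. In particular, (8) can eventually be satisfied for any positive tolerances $\varepsilon_i\to0$.*

(b) *Every sub-optimal path satisfies $z_i\to0$ and $\limsup_if(x_i,z_i)\le\beta(0)$.*

(c) *If $f$ is lsc at $(x,0)$ for each $x$, then every cluster point of $(x_i)$ solves (1). Cluster points exist if, for some $\alpha>\beta(0)$ and $U\in\mathcal N$, the sets $\{x:f(x,z)\le\alpha\}$ with $z\in U$ lie in one compact set.*

*Proof* Choose $V_0\in\mathcal N$ and $C\ge1$ with $\rho_{\bar w}\le C$ on $V_0$. For each neighborhood $V\subset V_0$ and integer $k\ge C$, take $w_{V,k}$ from Proposition 2.2 with $M=k$ and $\varepsilon=1/k$. On $V_0\setminus V$ we have $\rho_{w_{V,k}}\le C-k\le0$. Directed by shrinking $V$ and increasing $k$, this net is steep.

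Now let $(w_i)$ be any steep net. Taking $M=\beta(0)-q(\bar w)+1$, we see that for each $V\in\mathcal N$, eventually

$$q_{V^c}(w_i)\ge\beta(0)+1. \tag{9}$$

Given $\varepsilon>0$, choose $V\subset V_0$ on which $\beta\ge\beta(0)-\varepsilon$. Eventually $q_V(w_i)\ge\beta(0)-2\varepsilon$, which together with (9) proves (a).

For any $V\in\mathcal N$, (8) and (9) force $z_i\in V$ eventually. So $z_i\to0$, and hence $\limsup_i\rho(z_i,w_i)\le0$. Now (8) gives (b).

If a subnet of $(x_i)$ converges to $x^*$, then (b) and lower semicontinuity give $\varphi(x^*)=f(x^*,0)\le\beta(0)$. Under the compactness assumption, (b) shows that $(x_i)$ eventually lies in a compact set. □

**Remark 4.1** In the setting of [6], the ray $(\bar y,r)$, $r\to\infty$, is steep relative to $\bar w=(\bar y,\bar r)$. To see this, let $\rho_{\bar w}$ be bounded above on $V_0$. The bound by $\varepsilon$ holds on a neighborhood of $0$ by (C₁) and monotonicity, and eventually on the rest of $V_0$ by (C₂)(ii). The hypotheses of [6, Theorem 4.1] imply admissibility by [6, Proposition 4.1], so that theorem is a special case.

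## 5 Examples of Augmented Lagrangians

The first example is gap-free, although no change of dual variables makes it satisfy (C₂).

**Example 5.1** Let $Z=[-1,1]$, $W=\mathbb R\times\mathbb R_+$ and

$$\rho(z,y,r)=yz+e^{yz}-1-r\max\{z,0\}^2.$$

This coupling is continuous, and convex in $(y,r)$. Given $T>0$ and $\delta\in(0,1)$, take $y=T/\delta$ and $r=(T+y+e^y)/\delta^2$. Then $\rho(z,y,r)\le-T$ for $|z|\ge\delta$. Each $\rho_{\bar w}$ is bounded, so (D) holds, and $\rho$ is gap-free by Theorem 3.2.

If $\rho(\cdot,y',r')\le\rho(\cdot,y,r)$, comparing derivatives at $0$ gives $y'=y$. The two functions then agree on $[-1,0]$. Thus no increment of $\rho$ has a valley at zero. For $\beta(z)=-\sqrt{|z|}$, testing with small negative $z$ shows that

$$\sup_{r\ge0}q(y,r)<0=M_d\quad\text{for every }y.$$

Hence no theorem that closes the gap at a fixed multiplier covers this coupling.

The purely local criterion of [6, Theorem 3.3] also fails here. Let $\beta(-1)=-1$ and $\beta=0$ elsewhere. The point $(0,0)$ supports $\beta$ near $0$. An exact point would need $y=0$, but then $\rho(-1,y,r)=0>\beta(-1)$. So the set $V^c$ cannot be omitted from Theorem 3.4, even for gap-free couplings.

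The next two examples show that neither hypothesis of Proposition 2.1 can be removed from our results.

**Example 5.2** Let $Z=\mathbb R$, $W=[1,\infty)$ and $\rho(z,r)=r|z|-r^2z^2$, which is not quasiconvex in $r$. Since

$$\rho(z,\bar r)-\rho(z,r)=(r-\bar r)|z|\big((r+\bar r)|z|-1\big),$$

conditions (C₁), (C₂)(ii) and (D) hold. Let $\beta(0)=0$ and $\beta=1/8$ elsewhere. This problem is admissible and satisfies the support condition in Theorem 3.4(a), but $q\equiv-1/8$. Thus Theorems 3.1, 3.2 and 3.4(a) fail without (H).

**Example 5.3** Let $Y$ be any infinite dimensional normed space. Choose linearly independent $e_1,e_2,\ldots\in Y^*$ with $\|e_k\|=4^{-k}$. Put $e_0:=0$ and $s_k:=2^k(e_k-e_{k-1})$. The $s_k$ are linearly independent, $\|s_k\|\to0$, and $\sum_k2^{-k}s_k=0$.

Let $Z=\{0\}\cup\{1/k:k\ge1\}$, $W=Y$, $\rho(0,y)=0$ and $\rho(1/k,y)=\langle s_k,y\rangle$. This coupling is continuous, and linear in $y$. Every $V^c$ is finite, so the values of $\rho_y$ on it can be prescribed freely, and (D) holds.

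Take $\beta(0)=0$, $\beta(1)=-3$ and $\beta(1/k)=1$ for $k\ge2$. This problem is admissible and satisfies the support condition in Theorem 3.4(a). Nevertheless,

$$q(y)\le\sum_{k\ge1}2^{-k}\big(\beta(1/k)-\langle s_k,y\rangle\big)=-1\quad\text{for all }y.$$

So the same three theorems fail for a linear coupling in every infinite dimensional normed space.

The next example shows the use of dropping (C₁) and the Hausdorff assumption.

**Example 5.4** Consider minimizing a real function $h$ subject to $g(x)\le0$ in $\mathbb R^m$. Put $f(x,z)=h(x)$ if $g(x)\le z$, and $f(x,z)=+\infty$ otherwise. Give $Z=\mathbb R^m$ the product of the topologies generated by the rays $(-\infty,a)$. Since $\beta$ is nonincreasing, lower semicontinuity at $0$ has its usual meaning. Fix $y_1,\dots,y_m>0$, let $W=(0,\infty)$, and set

$$\rho(z,r)=-\sum_jy_j\frac{e^{rz_j}-1}{r}=-\sum_jy_j\int_0^{z_j}e^{rs}\,ds.$$

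This yields the exponential Lagrangian. The coupling is not usc at $0$, but it is bounded above by $\sum_jy_j/r$. Each integral is nondecreasing in $r$, and its increment diverges uniformly for $z_j\ge\delta>0$. Hence (C₀), (H) and (D) hold, and Theorem 3.2 applies. For the known duality theory of such Lagrangians, see [8].

We close with an explicit coupling that is exact for all admissible problems.

**Example 5.5** Let $(Z,d)$ be a metric space, $W=\ell_1\times\mathbb R_+$ and

$$\rho(z,y,r)=-\sum_{k\ge1}y_k\min\{d(z,0),1\}^{1/k}-r\,d(z,0).$$

Conditions (S), (C₁) and (C₂) hold, and hence so does (B). Adding the $k$th unit vector to the multiplier, with $k$ large, gives (L) with $\delta=1/2$ and $K=1$. By Theorem 3.5, the concave dual of every admissible problem attains the primal value, with no calmness or compactness assumption. If $0$ is not isolated, Theorem 3.6 shows that no coupling satisfying (S) achieves this with multipliers in $\mathbb R^n$, in a Hilbert space, or in $\ell_\infty$.
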